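# Ordering the Weights Gives a Short Proof that SAM Learns Features More Evenly than GD

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must one know about two training trajectories in order to compare them? Nguyen, Haddad, Gan and Mirzasoleiman showed that, early in the training of a two-layer CNN, sharpness-aware minimization (SAM) keeps a fast-learnable and a slow-learnable feature closer together than gradient descent (GD) does. We prove their theorem without estimating the growth of either trajectory. We order weight matrices so that the negative gradient preserves the order. SAM evaluates its gradient at a lower point than GD, so it stays below GD, and this is the desired inequality. The proof applies to the exact logistic-loss updates, including noise, and holds for every learning rate.

## 1 Introduction

Gradient methods tend to learn the strongest feature in the data first. Nguyen et al. [1] showed that SAM [2] weakens this tendency, and built an upsampling method on that observation. Their main theorem [1, Theorem 3.4] concerns the gap between the network's alignments with a fast and a slow feature. Throughout the early phase of training, this gap is strictly smaller under SAM than under GD.

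Their proof first reduces each algorithm to scalar recursions with coefficients $\tilde\Theta(\eta)$. This step uses bounds on the noise along each trajectory, approximations of the loss derivatives, and growth lemmas for the tensor power method. A simultaneous induction on five inequalities then compares the recursions. The induction treats the coefficients as equal in the two runs, although they contain loss derivatives that depend on the run.

In this work, we replace these steps with one property of the negative gradient $F=-\nabla\mathcal L$. For a suitable order on weight matrices, $F$ is *positive and increasing* in the region visited early in training. Positivity means that SAM's ascent step moves its iterate $\mathbf S$ down to a point $\hat{\mathbf S}\prec\mathbf S$. So if $\mathbf S$ lies below the GD iterate $\mathbf G$, then

$$\mathbf S+\eta F(\hat{\mathbf S})\prec \mathbf G+\eta F(\mathbf G).$$

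Verifying the property takes one differentiation. The only outside facts we use are standard Gaussian tail bounds.

## 2 Related Works

**Feature learning with SAM.** The model and the theorem are from [1]. So is the insight that the ascent step costs the fast feature more than the slow one. The proof in [1] builds on lemmas of [3, 4, 5], and we know of no other proof. Springer et al. [6] studied feature balancing for a version of SAM that perturbs the last layer. Later works compare noise learning after one step from common weights [7], learning times in approximate ODEs for linear attention [8], and SAM flows on diagonal linear networks [9]. These concern other models or other quantities.

**Order-preserving maps.** Checking that a map preserves a cone order by differentiating it is classical [10]. Using such an order to compare trajectories is the basic method of monotone dynamical systems [11, 12]. Our contribution is a cone for which this method works in the model of [1].

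## 3 Theoretical Analysis: SAM Stays Below GD

Sections 3.1 and 3.2 recall the setting of [1]. Section 3.3 states the results.

### 3.1 Theoretical Settings

**Notation.** Asymptotic statements refer to $d\to\infty$, a tilde hides powers of $\log d$, and w.h.p. means with probability $1-o(1)$.

**Definition 3.1 (Training data).** Fix orthonormal $\mathbf v_e,\mathbf v_d\in\mathbb R^d$ and constants $\sigma_p$, $0<\alpha\le1$ and $0\le\beta_d<\alpha^{1/3}\beta_e$. Example $i\in[N]$ has a label $y_i\in\{\pm1\}$ and three patches, in any order:

$$\chi_i\beta_e y_i\mathbf v_e,\qquad \beta_d y_i\mathbf v_d,\qquad \boldsymbol\xi_i .$$

Following the conventions of [1], $\chi_i\in\{0,1\}$ equals $1$ for $\alpha N$ examples, and the noise is orthogonal to the features. That is, the $\boldsymbol\xi_i$ are independent $\mathcal N(0,\sigma_p^2\mathbf I/d)$ vectors projected onto $\{\mathbf v_e,\mathbf v_d\}^\perp$. The sample size satisfies $\omega(1)\le N\le\mathrm{poly}(d)$.

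**Two-layer CNN.** The network is $f(\mathbf x;\mathbf W)=\sum_{j=1}^J\sum_{p=1}^3\langle\mathbf w_j,\mathbf x^{(p)}\rangle^3$, where $\mathbf w_j$ is column $j$ of $\mathbf W$ and $J=\mathrm{polylog}(d)$. Its *alignments* are the linear functions

$$e_j(\mathbf W)=\langle\mathbf w_j,\mathbf v_e\rangle,\qquad s_j(\mathbf W)=\langle\mathbf w_j,\mathbf v_d\rangle,\qquad n_{ij}(\mathbf W)=y_i\langle\mathbf w_j,\boldsymbol\xi_i\rangle .$$

**Initialization.** Let $\sigma_0^2=\mathrm{polylog}(d)/d$, and let $0<\rho\le\sigma_0$ be the SAM radius. We draw $\mathbf W^{(0)}$ with independent $\mathcal N(0,\sigma_0^2)$ entries and condition on the two assumptions made in [1, Assumption A.1 and Appendix A.3].

**Assumption 3.2 (Initial alignments).** At $\mathbf W^{(0)}$, we have $e_j,s_j\ge\rho$ for all $j$, and $\max_j e_j\ge\max_j s_j+\rho$.

### 3.2 Training with GD and SAM

Let $\mathcal L(\mathbf W)=\frac1N\sum_i\log(1+\exp(-y_if(\mathbf x_i;\mathbf W)))$ and $F=-\nabla\mathcal L$. Starting from $\mathbf G^{(0)}=\mathbf S^{(0)}=\mathbf W^{(0)}$, the two algorithms are

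$$\mathbf G^{(t+1)}=\mathbf G^{(t)}+\eta F(\mathbf G^{(t)}),\qquad \mathbf S^{(t+1)}=\mathbf S^{(t)}+\eta F(\hat{\mathbf S}^{(t)}),\qquad\text{where }\hat{\mathbf W}=\mathbf W-\rho\frac{F(\mathbf W)}{\|F(\mathbf W)\|_{\mathrm F}} .$$

Write $G_e^{(t)}=\max_je_j(\mathbf G^{(t)})$ and $G_d^{(t)}=\max_js_j(\mathbf G^{(t)})$. Define $S_e^{(t)}$ and $S_d^{(t)}$ in the same way.

**The early phase.** In [1], the early phase ends when the fast alignment reaches a level $\tilde\Omega(1/\beta_e)$. The proofs there take this level to be $\kappa/(J^{1/3}\beta_e)$ for an unspecified $\kappa=\tilde\Omega(1)$. We use a level $R$ of this form with $\kappa$ an explicit constant:

$$a=\alpha\beta_e^3,\qquad \gamma=\max\Big\{\frac{\beta_d^3}{a},\frac12\Big\}<1,\qquad \varepsilon=\frac{1-\gamma}{4},\qquad R=\Big(\frac{\varepsilon}{J(\beta_e^3+\beta_d^3+8)}\Big)^{1/3}.$$

Let $T_0$ be the first $t$ with $G_e^{(t)}\ge R$.

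### 3.3 Comparing the Feature Gaps of GD & SAM

**Theorem 3.3 (SAM has the smaller gap; Theorem 3.4 of [1]).** *In the setting above, w.h.p., for every $\eta>0$ and every $t\in[1,T_0]$, we have $|G_d^{(t)}-S_d^{(t)}|<G_e^{(t)}-S_e^{(t)}$. In particular,*

$$S_e^{(t)}-S_d^{(t)}<G_e^{(t)}-G_d^{(t)} .$$

The proof is in Appendix A.1.

**Discussion.** We need neither the small learning rate nor the condition $\rho=o(\sigma_0)$ used in [1]. Probability enters only through condition (2) below, which concerns the data and the initialization. The level $R$ serves only to control the loss derivatives. If these are frozen at a common value, as in the induction of [1], our proof works for all $t\ge1$.

The next result is not needed for the theorem. It confirms that $T_0$ has the time scale found in [1], and that the slow feature is still unlearned at that time.

**Corollary 3.4 (Both algorithms learn the fast feature first).** *Suppose also that $\eta aR\le\varepsilon/2$. W.h.p., each algorithm brings its largest fast alignment to $R$ in $\tilde\Theta(1/(\eta a\sigma_0))$ steps, and SAM does so no earlier than GD. Up to that time, its slow alignments are $\tilde O(\sigma_0)$.*

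**Remark.** Some choice of level is necessary, because the gap inequality can reverse at a level $O(\log^{1/3}d)/\beta_e$. Also, the induction in [1, Theorem A.16] carries four auxiliary inequalities. Three of them follow from our proof. We do not claim the fourth, $S_d^{(t)}\le G_d^{(t)}$, which can fail for the exact updates under Assumption 3.2. Appendix C gives both examples.

## 4 Conclusion

Early in training, the negative gradient of the cubic CNN preserves an order in which the leading fast alignment dominates all other alignments. SAM's ascent step moves down in this order. These two facts give the theorem of [1] without an estimate of how quickly any feature is learned.

## A Formal Proofs

### A.1 Proof of Theorem 3.3

**Gradient.** The margin of example $i$ is $m_i=\sum_j(\chi_i\beta_e^3e_j^3+\beta_d^3s_j^3+n_{ij}^3)$. With $\ell_i=1/(1+\exp m_i)$, column $j$ of $F$ is

$$\frac3N\sum_i\big(\chi_i\beta_e^3A_{ij}\mathbf v_e+\beta_d^3B_{ij}\mathbf v_d+C_{ij}\,y_i\boldsymbol\xi_i\big),\tag{1}$$

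where $(A_{ij},B_{ij},C_{ij})=(\ell_ie_j^2,\ \ell_is_j^2,\ \ell_in_{ij}^2)$. In particular, $e_j$ and $s_j$ never decrease in either run, so they remain at least $\rho$.

**Noise.** Number the filters so that $g:=G_e^{(0)}=e_1(\mathbf W^{(0)})$. Assumption 3.2 gives $g\ge2\rho$. Put

$$\nu=\max_{i,j}\big(|n_{ij}(\mathbf W^{(0)})|+\rho\|\boldsymbol\xi_i\|\big),\qquad \lambda=1+\frac{2\nu}g,\qquad \mu=\max_k\frac1N\sum_i|\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle| .$$

By Lemma B.1, w.h.p.

$$\nu\le R\qquad\text{and}\qquad\lambda^2\mu\le\gamma a.\tag{2}$$

We assume (2). The rest of the proof is deterministic.

**The order.** Consider the seminorm $r(\mathbf V)=\max_{i,j}\max\{|s_j(\mathbf V)|,|n_{ij}(\mathbf V)|\}$. Define

$$\mathbf V\succeq0\quad\Longleftrightarrow\quad e_1(\mathbf V)=\max_je_j(\mathbf V)\ \text{ and }\ e_1(\mathbf V)\ge r(\mathbf V).$$

Write $\mathbf V\succ0$ if, in addition, the last inequality is strict. Two matrices are compared through their difference. Both relations are preserved by positive scaling and by adding a matrix $\succeq0$.

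We work in the convex region

$$\mathcal R=\big\{\mathbf W:\ g/2\le e_1\le R,\quad e_j,s_j\in[0,e_1],\quad |n_{ij}|\le e_1+\nu\ \text{ for all }i,j\big\}.$$

**Lemma A.1 ($F$ is positive and increasing).** *Let $\mathbf W,\mathbf W'\in\mathcal R$. Then $F(\mathbf W)\succ0$. If $\mathbf W'\succ\mathbf W$, then $F(\mathbf W')\succ F(\mathbf W)$.*

*Proof.* A matrix $\mathbf U$ with columns of the form (1) satisfies $\mathbf U\succ0$ if, for some $q>0$, its coefficients obey

$$\begin{aligned}&A_{i1}=\max_jA_{ij}\ge(1-2\varepsilon)q&&\text{whenever }\chi_i=1,\\ &|B_{ij}|\le(1+2\varepsilon)q,\quad |C_{ij}|\le(1+2\varepsilon)\lambda^2q&&\text{for all }i,j.\end{aligned}\tag{3}$$

Indeed, $e_1(\mathbf U)=\max_je_j(\mathbf U)\ge3a(1-2\varepsilon)q$, while $r(\mathbf U)\le3\gamma a(1+2\varepsilon)q$ by (2) and $\beta_d^3\le\gamma a$. The ratio of these two bounds is

$$\theta:=\gamma\,\frac{1+2\varepsilon}{1-2\varepsilon}=1-\frac{(1-\gamma)^2}{1+\gamma}<1.$$

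On $\mathcal R$ we have $|n_{ij}|\le\min\{\lambda e_1,2R\}$. The choice of $R$ gives $|m_i|\le\varepsilon$, and hence

$$|2\ell_i-1|\le\varepsilon,\qquad k_i:=4\ell_i(1-\ell_i)\in[1-\varepsilon,1].\tag{4}$$

So $F(\mathbf W)$ satisfies (3) with $q=e_1^2/2$. This proves the first claim.

For the second claim, let a dot denote the derivative at a point of $\mathcal R$ in a direction $\mathbf V\succ0$. It suffices to show $\dot F\succ0$ and integrate along the segment from $\mathbf W$ to $\mathbf W'$. Scale $\mathbf V$ so that $\dot e_1=1$. Then $\dot e_j\le1$ and $|\dot s_j|,|\dot n_{ij}|\le1$. Only the negative $\dot e_j$ are uncontrolled, and we collect them in

$$h=\tfrac34\beta_e^3e_1\sum_je_j^2\max\{-\dot e_j,0\}\ \ge0 .$$

Bounding the remaining terms of $\dot m_i$ gives $|e_1\dot m_i+4\chi_ih|\le3J(\beta_e^3+\beta_d^3+4)R^3\le3\varepsilon$. Since $\dot\ell_i=-k_i\dot m_i/4$,

$$|e_1\dot\ell_i-\chi_ik_ih|\le\varepsilon.\tag{5}$$

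The matrix $\dot F$ has the form (1) with coefficients $\dot A_{ij},\dot B_{ij},\dot C_{ij}$. Take $q=e_1(1+h)$. By (4) and (5),

$$\begin{aligned}
\dot A_{i1}&=e_1(2\ell_i+e_1\dot\ell_i)\ge(1-2\varepsilon)q\qquad\text{if }\chi_i=1,\\
\dot A_{i1}-\dot A_{ij}&\ge(e_1-e_j)\big(2\ell_i+(e_1+e_j)\dot\ell_i\big)\ge(e_1-e_j)(1-3\varepsilon)\ge0,\\
\max\{|\dot B_{ij}|,\lambda^{-2}|\dot C_{ij}|\}&\le e_1(2\ell_i+e_1|\dot\ell_i|)\le(1+2\varepsilon)q .
\end{aligned}$$

This is (3), so $\dot F\succ0$. ∎

Next we check that the lemma applies wherever a gradient is evaluated.

**Lemma A.2 (The iterates lie in $\mathcal R$).** *Let $\mathbf W$ be an iterate of either run with $\mathbf W\succeq\mathbf W^{(0)}$ and $e_1\le R$. Then $\mathbf W,\hat{\mathbf W}\in\mathcal R$ and $\hat{\mathbf W}\prec\mathbf W$.*

*Proof.* Since $\mathbf W\succeq\mathbf W^{(0)}$, Assumption 3.2 gives

$$e_1\ge g,\qquad \rho\le e_j\le e_1,\qquad\rho\le s_j\le e_1-\rho,\qquad|n_{ij}|+\rho\|\boldsymbol\xi_i\|\le\nu+e_1-g .$$

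Thus $\mathbf W\in\mathcal R$. By Lemma A.1, $F(\mathbf W)\succ0$, so $\hat{\mathbf W}\prec\mathbf W$.

The ascent step lowers each $e_j$ and $s_j$ by an amount in $[0,\rho]$, and moves $n_{ij}$ by at most $\rho\|\boldsymbol\xi_i\|$. As $\rho\le g/2$, the display gives every condition for $\hat{\mathbf W}\in\mathcal R$ except $\hat e_j\le\hat e_1$. By (1), $\hat e_j=e_j-ce_j^2$, where $c>0$ does not depend on $j$ and $ce_1^2\le\rho\le e_1/2$. Hence $\hat e_1-\hat e_j=(e_1-e_j)(1-c(e_1+e_j))\ge0$. ∎

*Proof of Theorem 3.3.* Suppose that $t<T_0$ and $\mathbf W^{(0)}\preceq\mathbf S^{(t)}\preceq\mathbf G^{(t)}$, as holds at $t=0$. Then $e_1(\mathbf S^{(t)})\le e_1(\mathbf G^{(t)})<R$. By Lemma A.2, the points $\hat{\mathbf S}^{(t)}\prec\mathbf G^{(t)}$ both lie in $\mathcal R$. By Lemma A.1, $0\prec F(\hat{\mathbf S}^{(t)})\prec F(\mathbf G^{(t)})$. Adding $\eta$ times this chain to the hypothesis gives

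$$\mathbf W^{(0)}\prec\mathbf S^{(t+1)}\prec\mathbf G^{(t+1)} .$$

By induction, $\mathbf W^{(0)}\prec\mathbf S^{(t)}\prec\mathbf G^{(t)}$ for all $t\in[1,T_0]$. In particular, filter $1$ has the largest fast alignment in both runs. Therefore

$$|G_d^{(t)}-S_d^{(t)}|\le r(\mathbf G^{(t)}-\mathbf S^{(t)})<e_1(\mathbf G^{(t)}-\mathbf S^{(t)})=G_e^{(t)}-S_e^{(t)}.\qquad∎$$

The same chain gives $S_e^{(t)}<G_e^{(t)}$ and $\hat S_d^{(t)}\le S_d^{(t)}<S_e^{(t)}-\rho\le\hat S_e^{(t)}$, where hats refer to $\hat{\mathbf S}^{(t)}$. These contain the three auxiliary inequalities mentioned in Section 3.3.

### A.2 Proof of Corollary 3.4

Consider either run, and let $T$ be the first time that $e_1\ge R$. By induction, Lemmas A.1 and A.2 show that the iterates are $\succeq\mathbf W^{(0)}$ up to time $T$, and that all earlier gradients are evaluated in $\mathcal R$.

Put $\tau=3\eta a/2$, $z=e_1-\rho$ and $u=\max_js_j$. Initially $u_0\le z_0$ and $z_0\in[g/2,g]$. By (1) and (4), each step before time $T$ satisfies

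$$z^+\ge z+(1-\varepsilon)\tau z^2,\qquad e_1^+\le e_1+(1+\varepsilon)\tau e_1^2,\qquad u^+\le u+(1+\varepsilon)\gamma\tau u^2 .$$

We use the identity $\frac1x-\frac1{x+cx^2}=\frac c{1+cx}$ and the bound $\tau R\le\varepsilon$. In one step, $1/z$ drops by at least $(1-2\varepsilon)\tau$. Meanwhile $1/e_1$ drops by at most $(1+\varepsilon)\tau$, and $1/u$ by at most $(1+\varepsilon)\gamma\tau$. Summing gives

$$\frac{1/g-1/R}{(1+\varepsilon)\tau}\le T\le\frac1{(1-2\varepsilon)\tau z_0},\qquad\frac1{u_T}\ge\frac1{z_0}-(1+\varepsilon)\gamma\tau T\ge\frac{1-\theta}{z_0}.$$

By Lemma B.1, $g=\tilde\Theta(\sigma_0)=o(R)$, which yields both estimates. SAM arrives no earlier than GD by Theorem 3.3. ∎

## B Auxiliary Lemma

**Lemma B.1 (Gaussian estimates).** *W.h.p., condition (2) holds and $g=\tilde\Theta(\sigma_0)$.*

*Proof.* Assumption 3.2 involves only the feature coordinates of $\mathbf W^{(0)}$, so conditioning on it does not affect the noise alignments. Gaussian tail bounds and a union bound give, w.h.p., for all $i$, $j$ and $k\ne i$,

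$$\|\boldsymbol\xi_i\|=O(1),\qquad|\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle|=O\big(\sqrt{\log d/d}\big),\qquad|n_{ij}(\mathbf W^{(0)})|=O\big(\sigma_0\sqrt{\log(NJ)}\big).$$

Hence $\mu=O(1/N+\sqrt{\log d/d})$ and $\nu=O(\sigma_0\sqrt{\log(NJ)})=o(R)$.

Given the $s_j$, Assumption 3.2 conditions each $e_j$ to exceed $\rho$, and then conditions their maximum to exceed a further threshold. So $g/\sigma_0$ stochastically dominates $\max_{j\le J}|Z_j|$ for independent standard normals $Z_j$. Enclosing a square in a disc shows that $\Pr(|Z_1|\le x)^2\le1-\exp(-x^2)$. Therefore

$$\Pr\Big(g\le\sigma_0\sqrt{\log(2J)/\log N}\Big)\le\big(1-(2J)^{-1/\log N}\big)^{J/2}.$$

The right side tends to $0$ as $N\to\infty$ for each fixed $J$, and is at most $\exp(-\sqrt{J/8})$ once $\log N\ge2$. So it tends to $0$ uniformly in $J$. Thus w.h.p. $g=\tilde\Omega(\sigma_0)$ and $\lambda=O(\log N)$. This gives $\lambda^2\mu=o(1)$ and proves (2).

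Finally, Assumption 3.2 holds whenever all $s_j\in[\sigma_0,2\sigma_0]$ and all $e_j\ge3\sigma_0$, so it has probability at least $\exp(-O(J))$. The conditional probability that $g>x\sigma_0$ is then at most $J\exp(O(J)-x^2/2)$. Since $J=\mathrm{polylog}(d)$, w.h.p. $g=\tilde O(\sigma_0)$. ∎

## C Additional Results

These examples justify the remark in Section 3.3 and are not used in the proofs. Both have $J=\alpha=1$ and no noise.

**The level cannot be arbitrary.** Let $\beta_d=0$, so that $S_d^{(t)}=G_d^{(t)}$. Put $\phi(x)=3\beta_e^3x^2/(1+\exp(\beta_e^3x^3))$. The fast alignment follows $x\mapsto x+\eta\phi(x)$ under GD and $x\mapsto x+\eta\phi(x-\rho)$ under SAM. Choose $\eta=\rho/\phi(g-\rho)$, which tends to $0$ with $\rho$. By induction, $S_e^{(t)}=G_e^{(t-1)}+\rho$ for $t\ge1$, so

$$G_e^{(t)}-S_e^{(t)}=\eta\big(\phi(G_e^{(t-1)})-\phi(g-\rho)\big).$$

The GD alignment tends to infinity, and $\phi(g-\rho)=\Theta(g^2)=\tilde\Theta(1/d)$. Hence the gap inequality reverses once $G_e^{(t-1)}\ge C(\log d)^{1/3}/\beta_e$, for a large enough constant $C$.

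**SAM can be ahead on the slow feature.** Let $\beta_d>0$ and $s=s_1(\mathbf W^{(0)})$. At $\mathbf W^{(0)}$, the derivative of $\log(\ell s_1^2)$ in the ascent direction $-F$ is

$$9\ell(1-\ell)(\beta_e^6g^4+\beta_d^6s^4)-6\ell\beta_d^3s .$$

This is positive when $s>0$ is small enough relative to $g^4$. Such an initialization is atypical, but it satisfies Assumption 3.2 for all small $\rho$. By (1), it gives $S_d^{(1)}>G_d^{(1)}$ for all small $\rho$ and every $\eta>0$.
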